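# The Exact Minimax Error of High-Dimensional Distributed Lipschitz Convex Optimization under Arbitrary Communication Delays

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper determines the minimax error of distributed Lipschitz convex optimization for every fixed pattern of communication delays, in the limit of high dimension. The norm may be any $\ell_r$-sum of copies of a finite-dimensional normed space. Local computation is unrestricted, randomness is shared, and messages may have any length that is superlinear and subexponential in the dimension. The error equals, with no loss in constants, the largest disagreement that the delays permit among conditional expectations of one random vector. For the Euclidean norm this is the value of a semidefinite program of polynomial size. Its dual yields deterministic proximal algorithms that come arbitrarily close to the minimax error. For other norms the effects of the network and of the norm do not separate: in $\ell_r$ with $1<r<\infty$ and over long horizons, a bounded-degree expander is slower than the complete graph by a factor of order $\min\{r,\log n\}$.

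## I. INTRODUCTION

This paper computes the exact cost of communication delays in high-dimensional distributed Lipschitz convex optimization. We allow any pattern of messages, so links may be directed, delays may vary with time, and messages may be lost. For each pattern we give a formula for the best error that any algorithm can guarantee. We then evaluate the formula by semidefinite programming in the Euclidean case, and estimate it for fixed symmetric delays in other norms.

Distributed dual averaging [1] minimizes an average of convex functions held by the nodes of a network, in any norm that admits a strongly convex proximal function. Tsianos and Rabbat [2] showed that it tolerates fixed link delays. Their error bound after $T$ steps is $O(T^{-1/2})$, with a factor that grows as $b^{3/2}$ in the total delay $b$, and they left random delays open. Later work separated communication from computation. In the Euclidean norm, order $1/\epsilon$ rounds are necessary for algorithms obeying a span restriction [3], and they are sufficient [4], [5]. The method of [5] is optimal up to constants for the worst graph with a given eigengap. Heterogeneous delays and update rates are treated in [6]–[8], and [9] gives lower bounds in terms of the depth and size of a computation graph. Semidefinite programming has produced optimal methods for a single machine [10], [11] and worst-case bounds for given decentralized methods [12].

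These results leave open how much of the slowdown on a *given* network with *given* delays is unavoidable. To isolate this question we leave local computation free and limit only the length of messages, in the tradition of [13]. Our upper bounds are therefore not comparable with bounds that charge one step per subgradient. Our lower bound makes no span or oracle assumption.

The main result is Theorem 1. Fix the message pattern and let the dimension grow, with a norm that is an $\ell_r$-sum of copies of one finite-dimensional space. If the message length is superlinear and subexponential in the dimension, the minimax error with shared randomness converges to an explicit variational quantity. It is attained by a protocol in which each node announces its posterior mean of the minimizer. Such announcements are classical in the theory of agreement [14]–[16], and the passage from priors to worst-case guarantees is familiar from online learning [17]. The new point is that they are exactly optimal for optimization on every message pattern. Theorem 2 makes both the value and the algorithm explicit for the Euclidean norm. Theorem 3 bounds the long-horizon error under fixed symmetric delays through Lipschitz embeddings of the network.

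Section II describes the model. Section III proves the formula. Section IV works out its implications, and Section V lists open questions.

## II. DISTRIBUTED OPTIMIZATION ON A SCHEDULE

Let $X$ be a finite-dimensional real normed space, let $1\le r\le\infty$, and let $1/r+1/r'=1$. We optimize over $E_m=X^m$, of dimension $d=m\dim X$, with norm and pairing

$$\|x\|=\Big(\frac1m\sum_{j=1}^m\|x_j\|_X^r\Big)^{1/r},\qquad \langle p,x\rangle=\frac1m\sum_{j=1}^m\langle p_j,x_j\rangle .$$

The norm is the maximum when $r=\infty$. The dual norm $\|\cdot\|_*$ has the same form with $X^*$ and $r'$. For $X=\mathbb R$ the space is isometric to $\ell_r^m$.

Node $i\in V=\{1,\dots,n\}$ knows a convex $L_i$-Lipschitz function $f_i:E_m\to\mathbb R$, where $L_i>0$. Write

$$h_i=f_i/n,\qquad w_i=L_i/n,\qquad f=\sum_i h_i,\qquad L=\sum_i w_i .$$

The *error* of a point $\hat x\in E_m$ is $f(\hat x)-\min_{\|x\|\le R}f(x)$.

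A *schedule* is a finite directed acyclic graph whose vertices are called events. Let $\mathcal E$ be the set of events and $K=|\mathcal E|$. Write $e'\le e$ if there is a directed path, possibly empty, from $e'$ to $e$. Each event belongs to one node. The events $\mathcal E_i$ of node $i$ are totally ordered, and consecutive ones are joined by an arc. There is a greatest event $o$, at which the output is produced.

For example, the fixed delay model of [2] has events $(i,t)$ for $t\ge0$. Its arcs are $(i,t)\to(i,t+1)$ and, for each link, $(i,t)\to(j,t+1+b_{ij})$. We keep only the events that precede $o=(i_0,T)$, where $i_0$ is the output node. Each realization of random delays gives a schedule in the same way.

At each event $e$, its node computes a string $M_e$ of $B$ bits and sends it along all outgoing arcs. The string is an arbitrary function of the node's objective, a shared random seed, and the strings the node has received so far. The output $\hat x$ is computed at $o$ from the same data. The *minimax error* $\operatorname{err}(m,B)$ is the infimum over algorithms of the supremum over $(f_i)$ of the expected error. By rescaling, we take $R=1$ in the proofs.

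## III. ANALYSIS WITH ARBITRARY DELAYS

We first define the quantity that measures a schedule. We then prove an upper and a lower bound in terms of it.

### A. Information Flows

Add a symbol $\infty$ greater than every event, and put $\mathcal E_i^+=\mathcal E_i\cup\{\infty\}$. A *flow* is a probability space $(\Omega,\mathcal F,\mathbb P)$ with sub-$\sigma$-algebras $\mathcal F_e$ such that

$$\mathcal F_{e'}\subseteq\mathcal F_e\ \text{ whenever } e'\le e,\qquad \mathcal F_\infty=\mathcal F .$$

Given an $X$-valued random vector $u$, set

$$u_e=\mathbb E[u\mid\mathcal F_e],\qquad C_i=\operatorname{conv}\{u_e:e\in\mathcal E_i^+\}.$$

Thus $C_i$ consists of the averages of $u$ and the successive estimates of $u$ at node $i$. With $\|\cdot\|_r$ denoting the norm of $L_r(\Omega;X)$, define

$$\boxed{\ \Gamma=\sup_{\text{flows},\ \|u\|_r\le1}\ \ \inf_{x\in L_r(\mathcal F_o;X)}\ \sum_{i=1}^n w_i\min_{v\in C_i}\|x-v\|_r .\ }\tag{1}$$

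This definition involves no objective functions and no algorithms.

We also need its dual form. A *certificate* consists of a flow, a vector $u$ with $\|u\|_r\le1$, and $X^*$-valued random vectors $p_i$ such that

$$\|p_i\|_{r'}\le w_i,\qquad \mathbb E\Big[\sum_i p_i\,\Big|\,\mathcal F_o\Big]=0.\tag{2}$$

Its *value* is $-\sum_i s_i$, where $s_i=\max_{e\in\mathcal E_i^+}\mathbb E\langle p_i,u_e\rangle$.

**Lemma 1:** $\Gamma$ is the supremum of the values of certificates. The supremum may be restricted to finite probability spaces.

*Proof:* For any certificate, any $\mathcal F_o$-measurable $x$ and any $v_i\in C_i$,

$$\sum_i w_i\|x-v_i\|_r\ \ge\ \sum_i\mathbb E\langle p_i,x-v_i\rangle\ \ge\ -\sum_i s_i .$$

Hence no value exceeds $\Gamma$.

Conversely, take a flow and a vector $u$. For each $e$, including $\infty$, choose a simple $\mathcal F_e$-measurable $a_e$ with $\|a_e-u_e\|_r\le\eta$. The algebras $\mathcal F'_e=\sigma(a_{e'}:e'\le e)\subseteq\mathcal F_e$ form a finite flow. Replace $u$ by $\mathbb E[u\mid\mathcal F'_\infty]$. The new estimates are $\mathbb E[u_e\mid\mathcal F'_e]$, which lie within $2\eta$ of $u_e$. Since $\mathcal F_o'\subseteq\mathcal F_o$, the infimum in (1) decreases by at most $2L\eta$.

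On a finite space, the minimax theorem writes that infimum as

$$\max_{\|p_i\|_{r'}\le w_i}\ \inf_{x,\ v_i\in C_i}\ \sum_i\mathbb E\langle p_i,x-v_i\rangle .$$

The inner infimum is $-\sum_i s_i$ if (2) holds and $-\infty$ otherwise. ∎

### B. An Algorithm Based on Posterior Means

**Lemma 2:** For every $m$ and $0<\eta\le1$, if $B\ge K\lceil d\log_2(3/\eta)\rceil$ then $\operatorname{err}(m,B)\le R(\Gamma+5L\eta)$.

*Proof:* Each node subtracts a constant so that $h_i(0)=0$. By the Arzelà–Ascoli theorem there is a finite family of convex $w_i$-Lipschitz functions that approximates every such $h_i$ within $w_i\eta$ on the ball of radius $2$. Each node replaces its function by an approximant. Our outputs will lie in a finite $\eta$-net of that ball, so the replacement changes the error by at most $2L\eta$.

There are now finitely many inputs and finitely many deterministic algorithms. By von Neumann's minimax theorem, it suffices to find, for each prior on the inputs, a deterministic algorithm with mean error at most $\Gamma+3L\eta$.

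Fix a prior, and let $u$ be a minimizer of the random function $f$ over the unit ball. Fix an $\eta$-net of the unit ball with at most $(3/\eta)^d$ points. At event $e$, its node $i$ computes

$$\bar u_e=\mathbb E\big[u\mid h_i,\ (a_{e'})_{e'<e}\big],\qquad a_e=\text{a net point nearest to }\bar u_e,\tag{3}$$

and sends the list $(a_{e'})_{e'\le e}$. By induction, each node has the data that (3) requires.

The algebras $\mathcal F_e=\sigma(a_{e'}:e'\le e)$ form a flow. Each is contained in the algebra used in (3), so $u_e=\mathbb E[\bar u_e\mid\mathcal F_e]$. Both $u_e$ and $\bar u_e$ are therefore within $\eta$ of $a_e$. Because (3) conditions on $h_i$, Jensen's inequality gives $\mathbb E h_i(\bar u_e)\le\mathbb E h_i(u)$. By Lipschitz continuity and convexity,

$$\mathbb E h_i(v)\le\mathbb E h_i(u)+2w_i\eta\qquad\text{for all }v\in C_i.\tag{4}$$

Regard $u$ as an $X$-valued vector on $\Omega\times\{1,\dots,m\}$, with the second coordinate uniform and included in every $\mathcal F_e$. Its $L_r$ norm is at most $1$. Definition (1), whose infimum is attained on a finite space, gives an $\mathcal F_o$-measurable $x$ and points $v_i\in C_i$ with

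$$\sum_i w_i\,\mathbb E\|x-v_i\|\le\sum_i w_i\|x-v_i\|_r\le\Gamma .$$

Since $\|v_i\|\le1$ pointwise, replacing $x$ by $0$ wherever $\|x\|>2$ does not increase the left side. Output a net point $\hat x$ nearest to the resulting $x$. Then (4) gives

$$\mathbb E f(\hat x)\le\sum_i\mathbb E h_i(v_i)+\Gamma+L\eta\le\mathbb E f(u)+\Gamma+3L\eta. \qquad ∎$$

### C. Hard Instances

We next turn a certificate into a distribution of objectives. Fix $\gamma<\Gamma$ and a certificate of value greater than $\gamma$ on a finite space $\Omega$ without null points. After a slight rescaling, we may assume $\|u\|_r<1$ and $\|p_i\|_{r'}<w_i$.

Draw $\omega=(\omega_1,\dots,\omega_m)$ with independent coordinates from $\Omega$. Let $Y_e$ list the atoms of $\mathcal F_e$ that contain $\omega_1,\dots,\omega_m$. Thus $Y_e$ determines $Y_{e'}$ for $e'\le e$, and we identify $Y_\infty$ with $\omega$. For $\omega'\in\Omega^m$ put

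$$P_i(\omega')=(p_i(\omega'_j))_{j\le m}\in E_m^*,\qquad U=(u(\omega_j))_{j\le m}\in E_m .$$

The aim is to place $P_i(\omega)$ inside $h_i$ while ensuring that event $e$ learns essentially nothing beyond $Y_e$. We hide it among many decoys.

Write $\mathcal E_i^+$ as $e_1<\dots<e_k<e_{k+1}=\infty$, suppressing the dependence on $i$. Take a complete $Q$-ary tree with levels $1,\dots,k+1$, the root being at level $1$. Define a law $\mu$ on labelings of this tree as follows.

- The root label has the law of $Y_{e_1}$.
- Given the label $y$ of a vertex at level $t$, its children receive independent labels, each with the law of $Y_{e_{t+1}}$ given $Y_{e_t}=y$.

Choose a uniformly random path from the root to a leaf, independently for each node and independently of $\omega$. We call it the *planted path*. Let $\mu_t$ be $\mu$ conditioned on the first $t$ vertices of this path having labels $Y_{e_1},\dots,Y_{e_t}$. Given $\omega$ and the paths, each node independently receives a labeled tree drawn from its own $\mu_{k+1}$. It is not told the path. Its objective is

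$$h_i(x)=\max\Big\{w_i(\|x\|-2),\ \max_{\omega'}\langle P_i(\omega'),x\rangle\Big\},\tag{5}$$

where $\omega'$ ranges over the leaf labels with $\|P_i(\omega')\|_*\le w_i$. This function is always convex and $w_i$-Lipschitz.

**Lemma 3:** Fix $\delta>0$ and suppose $\log Q=o(m)$. With probability $1-o(1)$,

$$\min_{\|x\|\le1}f(x)\le\sum_i s_i+n\delta,\qquad f(x)\ge\Big\langle\sum_iP_i(\omega),x\Big\rangle\ \text{ for all }x.\tag{6}$$

*Proof:* Condition on the paths. Consider a leaf of tree $i$ whose last ancestor on the planted path is at level $t$, where $t=k+1$ for the planted leaf. Let $\omega'$ be its label. The pairs $(\omega'_j,\omega_j)$ are independent over $j$. Within a pair, both members have law $\mathbb P$, lie in the same atom of $\mathcal F_{e_t}$, and are independent given that atom. Hence

$$\mathbb E\langle p_i(\omega'_j),u(\omega_j)\rangle=\mathbb E\langle p_i,u_{e_t}\rangle\le s_i .$$

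By Hoeffding's inequality, each of the statements

$$\langle P_i(\omega'),U\rangle\le s_i+\delta,\qquad \|P_i(\omega')\|_*\le w_i,\qquad \|U\|\le1$$

fails with probability at most $e^{-cm}$. Here $c>0$ depends only on the certificate and $\delta$. A norm bound with exponent $\infty$ holds surely.

There are at most $nQ^K$ leaves, so all these statements hold together with probability $1-o(1)$. In that case $h_i(U)\le s_i+\delta$, because $s_i\ge-w_i$. Moreover, the planted leaf appears in (5). ∎

### D. What the Messages Reveal

The following lemma is the main step of the lower bound. It combines two ideas from communication complexity, the entropy argument for pointer chasing [18] and one-sided estimates on rectangles [19]. Here the inputs may be arbitrarily correlated through $\omega$, and the schedule is arbitrary.

**Lemma 4:** Let $0<\delta\le1/2$, $H=K\ln(2^{B+1}/\delta)$ and $Q\ge H/\delta^4$. Let $M=(M_e)$ be the transcript of a deterministic algorithm whose inputs are the labeled trees. There is a random transcript $\tilde M$ with the following properties.

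1. Each $\tilde M_e$ is a function of $Y_e$ and of randomness independent of $\omega$.
2. The laws of $(\omega,M)$ and $(\omega,\tilde M)$ are within $3K\delta$ in total variation.

*Proof:* Fix a possible transcript and a node. Let $S_t$ be the set of labeled trees on which the node, given the incoming strings in that transcript, emits the prescribed strings at $e_1,\dots,e_t$. Let $S_0$ contain all trees. The set $S_t$ depends only on strings at events $e\le e_t$. The transcript occurs exactly when each node's tree lies in its set $S_k$. Given $\omega$ and the paths, its probability is therefore

$$\prod_{\text{nodes}}\mu_{k+1}(S_k).\tag{7}$$

Generate $\tilde M$ by visiting the events in an order compatible with $\le$. At $e_t$, draw a fresh tree from $\mu_t(\cdot\mid S_{t-1})$ and emit the string that the algorithm computes from this tree and the incoming strings. If $\mu_t(S_{t-1})=0$, emit a fixed string. The measure $\mu_t$ depends only on $Y_{e_t}$ and the first $t$ vertices of the path. Property 1 follows by induction.

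Define

$$\kappa_t=\frac{\mu_t(S_t)}{\mu_t(S_{t-1})},\qquad g_t=\frac{\mu_{t+1}(S_t)}{\mu_t(S_t)} .$$

When the denominators are positive, the probability of a transcript under the new process is the product of all the $\kappa_t$. Since $\prod_{t\le k}\kappa_tg_t=\mu_{k+1}(S_k)$, the probability (7) equals this product times the product of all the $g_t$.

Call $e_t$ *good* if $\kappa_t\ge\delta2^{-B}$ and $g_t\ge1-\delta$. We bound, under the new process, the probability that $e_t$ is the first event of its node that is not good. The number $\kappa_t$ is the conditional probability of the string drawn at $e_t$. As there are $2^B$ strings, the first condition fails with probability at most $\delta$.

Suppose that it holds and that $e_1,\dots,e_{t-1}$ are good. Then

$$\mu_t(S_t)=\kappa_t\prod_{s<t}\kappa_sg_s\ge e^{-H}.$$

These suppositions, the set $S_t$ and the measure $\mu_t$ are determined by $Y_{e_t}$, the first $t$ vertices of the path, and $(\tilde M_e)_{e\le e_t}$. Condition on these data. By the construction of $\tilde M$, the next vertex of the path is a uniform child $a\in\{1,\dots,Q\}$. Independently of $a$, the label $Y_{e_{t+1}}$ has its original conditional law $\nu$ given $Y_{e_t}$.

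Let $\nu_a$ be the law of the label of child $a$ under $\mu_t(\cdot\mid S_t)$. Bayes' rule gives

$$g_t=\nu_a(Y_{e_{t+1}})/\nu(Y_{e_{t+1}}).$$

Under $\mu_t$, the $Q$ child labels are independent with law $\nu$. Superadditivity of relative entropy and data processing yield

$$\sum_{a=1}^Q\mathrm{KL}(\nu_a\|\nu)\le\ln\frac1{\mu_t(S_t)}\le H .$$

By Pinsker's inequality and concavity of the square root,

$$\mathbb E(1-g_t)_+=\frac1Q\sum_a\|\nu_a-\nu\|_{TV}\le\sqrt{\frac H{2Q}}\le\delta^2 .$$

Thus $g_t<1-\delta$ has conditional probability at most $\delta$.

It follows that all events are good with probability at least $1-2K\delta$. For each such outcome of $\omega$, the paths and the transcript, the true probability is at least $(1-\delta)^K\ge1-K\delta$ times its probability under the new process. This proves property 2. ∎

### E. The Minimax Error

Let $B=B(m)$ satisfy $B/m\to\infty$ and $\log B=o(m)$. Fix $0<\delta\le1/2$ and take $Q=\lceil H/\delta^4\rceil$, so that $\log Q=o(m)$. Run any algorithm on the instances (5). By averaging over the seed, we may assume it is deterministic.

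If $\|\hat x\|>2$, then $f(\hat x)>0\ge f(0)$. We may therefore assume $\|\hat x\|\le2$, and the error is then at most $3L$ in absolute value. At an additional cost of $L\delta$, round $\hat x$ to a $\delta$-net of this ball. For large $m$ the net has at most $2^B$ points. Since $o$ has no outgoing arcs, we may regard the rounded output as the string $M_o$.

Let $\tilde x$ be the net point represented by $\tilde M_o$. It is a function of $Y_o$ and independent randomness, so (2) gives

$$\mathbb E\Big\langle\sum_iP_i(\omega),\tilde x\Big\rangle=0 .$$

The pairing is bounded in absolute value by $C=2\max_\Omega\|\sum_ip_i\|_{X^*}$, which does not depend on $m$ or $\delta$. Lemma 4 now gives

$$\mathbb E\Big\langle\sum_iP_i(\omega),\hat x\Big\rangle\ge-6CK\delta .$$

Combining this with (6), the expected error is at least

$$\gamma-(n+L+6CK)\delta-o(1).$$

Let $m\to\infty$, then $\delta\to0$, then $\gamma\to\Gamma$. Lemma 2 supplies the reverse inequality, and we obtain the main result.

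**Theorem 1:** Fix a schedule, the constants $L_i$ and $R$, a finite-dimensional normed space $X$, and $1\le r\le\infty$. If $B(m)/m\to\infty$ and $\log B(m)=o(m)$, then

$$\lim_{m\to\infty}\operatorname{err}(m,B(m))=R\,\Gamma,$$

with $\Gamma$ given by (1).

## IV. COMMENTS AND IMPLICATIONS OF THE FORMULA

Theorem 1 reduces questions about algorithms to questions about conditional expectations. We consider three cases.

### A. Euclidean norm, arbitrary delays

Let $X=\mathbb R$ and $r=2$. Consider the following program in vectors $u=u_\infty$, $(u_e)_{e\in\mathcal E}$, $(p_i)$ and scalars $(s_i)$:

$$\begin{aligned}\text{maximize}\quad&-\textstyle\sum_is_i\\ \text{subject to}\quad&\|u\|^2\le1,\qquad\|p_i\|^2\le w_i^2,\\ &\langle u-u_e,u_{e'}\rangle=0&&(e'\le e\text{ in }\mathcal E),\\ &\langle\textstyle\sum_ip_i,u_e\rangle=0&&(e\in\mathcal E),\\ &\langle p_i,u_e\rangle\le s_i&&(e\in\mathcal E_i^+).\end{aligned}\tag{8}$$

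It is a semidefinite program in a Gram matrix of order $K+n+1$.

Every certificate is feasible for (8), viewed in $L_2(\Omega)$. Conversely, take a feasible point and identify each vector with its inner product against one standard Gaussian vector. Put $\mathcal F_e=\sigma(u_{e'}:e'\le e)$. Orthogonal jointly Gaussian variables are independent, so $u_e=\mathbb E[u\mid\mathcal F_e]$ and (2) holds. By Lemma 1, the value of (8) is $\Gamma$.

The dual program minimizes $c_0+\sum_ic_iw_i^2$. Its variables are $c_0,c_i\ge0$, probability vectors $(\lambda_{i,e})_{e\in\mathcal E_i^+}$, and real numbers $\xi_e$ and $A_{ee'}$ for $e'\le e$ in $\mathcal E$. Its constraint is that, for all vectors $u=u_\infty$, $u_e$ and $p_i$,

$$\sum_i\Big\langle p_i,\sum_{e\in\mathcal E}\xi_eu_e-\sum_{e\in\mathcal E_i^+}\lambda_{i,e}u_e\Big\rangle+\sum_{e'\le e}A_{ee'}\langle u-u_e,u_{e'}\rangle\le c_0\|u\|^2+\sum_ic_i\|p_i\|^2 .\tag{9}$$

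Taking $A=I$, $\xi=0$, uniform $\lambda$ and large $c_0,c_i$ makes the difference of the two sides positive definite. By Slater's theorem there is no duality gap, and strictly feasible points approach the value $\Gamma$. Every such point has $A_{ee}>0$, since $A_{ee}$ is the coefficient of $\|u_e\|^2$ in that difference.

As in [11], the multipliers can be read as an algorithm. At event $e$, its node $i$ computes

$$x_e=\arg\min_x\Big\{\lambda_{i,e}h_i(x)+\Big\langle\sum_{e'<e}A_{ee'}x_{e'},x\Big\rangle+\frac{A_{ee}}2\|x\|^2\Big\}\tag{10}$$

and forwards $(x_{e'})_{e'\le e}$. The output is $\hat x=\sum_e\xi_ex_e$.

Let $\|u\|\le1$ and put $x_\infty=u$. The optimality condition for (10) gives

$$\lambda_{i,e}\big(h_i(x_e)-h_i(u)\big)\le\sum_{e'\le e}A_{ee'}\langle u-x_e,x_{e'}\rangle .$$

For $p_i\in\partial h_i(\hat x)$ we also have

$$h_i(\hat x)\le\sum_{e\in\mathcal E_i^+}\lambda_{i,e}\big(h_i(x_e)+\langle p_i,\hat x-x_e\rangle\big).$$

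Summing these inequalities bounds $f(\hat x)-f(u)$ by the left side of (9) with $u_e=x_e$. Since $\|p_i\|\le w_i$, this is at most $c_0+\sum_ic_iw_i^2$. For general $R$, apply (10) to $h_i(R\,\cdot)/R$ and multiply the output by $R$. This proves the following.

**Theorem 2:** For the Euclidean norm and every schedule, $\Gamma$ is the value of the semidefinite program (8). For every $\epsilon>0$, the dual program supplies coefficients for which the deterministic algorithm (10) has error at most $R(\Gamma+\epsilon)$ in every dimension. The algorithm takes one proximal step per event.

Theorem 2 is stated for exact arithmetic. Because subgradients have norm at most $w_i$, the iterates are bounded independently of $m$. Rounding them to accuracy $\eta$ thus adds $O(\eta)$ to the error and gives messages of $O(m\log(1/\eta))$ bits, with constants depending on the schedule and coefficients. In the limit of Theorem 1, then, linear combinations and one proximal step per event do as well as arbitrary local computation.

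### B. General norm, fixed symmetric delays

Take the fixed delay model on a connected graph with $n\ge2$ and $b_{ij}=b_{ji}$. Let $\rho$ be the shortest-path metric with link lengths $1+b_{ij}$, and let $D$ be its diameter. Then $(i,t)\le(j,t')$ exactly when $t'\ge t+\rho(i,j)$. Write $\Gamma_T$ for (1) at horizon $T$, and assume $1<r<\infty$.

Let $\beta$ be the least constant such that

$$\Big\|\sum_{k=1}^N\varepsilon_k(Z_k-Z_{k-1})\Big\|_r\le\beta\|Z_N\|_r\tag{11}$$

for all $X$-valued martingales $Z_1,\dots,Z_N$ and all numbers $|\varepsilon_k|\le1$, with the convention $Z_0=0$. This is the UMD constant of $X$, and it is finite because $X$ is finite-dimensional [20]. For $X=\mathbb R$, Burkholder [21] proved that $\beta=\max\{r,r'\}-1$.

For a map $F$ from $V$ into a normed space, define its *spread* as $\inf_y\sum_iw_i\|F(i)-y\|$. This is a variant of the spread constant of [22]. We use two suprema.

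- $\sigma^+$ is the supremum of the spread over maps $F:V\to L_r(\Omega;X)$ that are $1$-Lipschitz for $\rho$, with $\Omega$ any probability space.
- $\sigma^-$ is the supremum over maps $F(i)=(\phi_a(i))_{a\in\mathcal A}\in L_r(\mathcal A;\mathbb R)$, where $\mathcal A$ is a finite probability space and each $\phi_a$ is $1$-Lipschitz.

*Upper estimate.* Take any flow and any $u$ with $\|u\|_r\le1$. For $t\ge0$ put

$$\lambda(t)=\frac1\Lambda\min\Big\{1,\frac{(T-D-t)_+}{\sqrt T}\Big\},$$

where $\Lambda=T-O(\sqrt T)$ makes these weights sum to $1$. The average $v_i=\sum_t\lambda(t)u_{(i,t)}$ belongs to $C_i$ and is $\mathcal F_o$-measurable.

Fix $i\ne j$ and put $\ell=\rho(i,j)$. The events of $i$ and $j$ up to time $T-D$ split into $2\ell$ chains. Each chain alternates between the two nodes at time intervals $\ell$. Along a chain, the estimates form a martingale $(Z_k)$ with weights $a_k=\lambda(t_k)$, which we extend by zero. Its contribution to $v_i-v_j$ is

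$$\pm\sum_k(-1)^ka_kZ_k=\pm\sum_km_k(Z_k-Z_{k-1}),\qquad m_k=\sum_{l\ge k}(-1)^la_l .$$

We have

$$2m_k=(-1)^ka_k+\sum_{l\ge k}(-1)^l(a_l-a_{l+1}).$$

The differences $a_l-a_{l+1}$ are nonnegative, unimodal in $l$, and at most $D/(\Lambda\sqrt T)$. Their alternating sum is at most twice this bound in absolute value. Therefore $|m_k|\le(1+o(1))/(2T)$, and (11) gives

$$\|v_i-v_j\|_r\le(1+o(1))\,\beta\rho(i,j)/T$$

uniformly over flows. Hence $\Gamma_T\le(1+o(1))\beta\sigma^+/T$.

*Lower estimate.* Fix $(\phi_a)$ with spread $\sigma$. Subtracting constants, we may assume $|\phi_a|\le D$. By duality there are $q_i\in L_{r'}(\mathcal A)$ with

$$\|q_i\|_{r'}\le w_i,\qquad\sum_iq_i=0,\qquad\sum_i\mathbb E\,q_i(a)\phi_a(i)=\sigma .$$

Choose a martingale $(Z_k,\mathcal G_k)_{k\le N}$ with $\|Z_N\|_r\le1$, multipliers $\varepsilon_k$, and $p$ with $\|p\|_{r'}\le1$ such that

$$\sum_k\varepsilon_k\alpha_k\ge\beta-\eta,\qquad\alpha_k=\mathbb E\langle p,Z_k-Z_{k-1}\rangle .$$

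Multiplying $Z$ and $p$ by an independent sign, we may assume $\mathbb EZ_1=0$. Let $\mathcal G_0$ be trivial.

Independently draw $a\in\mathcal A$, a uniform sign $\theta$, and a time $t_0$ uniform on $J=[-(2N+1)D,\,T]$. Reveal these three variables at every event. Reveal $\mathcal G_k$ to node $i$ at time

$$\tau_k(i)=t_0+2Dk+\theta\varepsilon_k\phi_a(i).$$

These times are nondecreasing in $k$ and $1$-Lipschitz in $i$. They therefore define a flow $\mathcal F_{(i,t)}$, which we extend to all $t\le T+D$. Set

$$u=Z_N,\qquad p_i=\theta q_i(a)\,\mathbb E[p\mid\mathcal F_{(i,T+D)}].$$

Since $\mathcal F_o\subseteq\mathcal F_{(i,T+D)}$ and $\sum_iq_i=0$, condition (2) holds.

For $0\le t\le T+D$, the probability over $t_0$ that $\tau_k(i)\le t$ is

$$\big(t-2Dk-\theta\varepsilon_k\phi_a(i)-\min J\big)/|J| .$$

Averaging over $\theta$ gives

$$\mathbb E\langle p_i,u_{(i,t)}\rangle=\mathbb E\Big[\theta q_i(a)\sum_k\alpha_k\mathbf 1\{\tau_k(i)\le t\}\Big]=-\frac{\mathbb E\,q_i(a)\phi_a(i)}{|J|}\sum_k\varepsilon_k\alpha_k .$$

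The pairing $\mathbb E\langle p_i,u\rangle$ equals this expression at $t=T+D$. The certificate thus has value at least $\sigma(\beta-\eta)/|J|$, where $|J|=T+O(1)$. The two estimates give the following.

**Theorem 3:** For fixed symmetric delays on a connected graph and $1<r<\infty$,

$$\beta\sigma^-\le\liminf_{T\to\infty}T\,\Gamma_T\le\limsup_{T\to\infty}T\,\Gamma_T\le\beta\sigma^+ .$$

Taking $y=F(j)$ shows that $\sigma^+\le\min_j\sum_iw_i\rho(i,j)$. On a path with arbitrary symmetric delays, the position along the path attains this value for $\sigma^-$. In that case

$$T\,\Gamma_T\to\beta\min_j\sum_iw_i\rho(i,j).$$

Now let $X=\mathbb R$, $w_i=L/n$ and $b_{ij}=0$. On the complete graph, the indicator of $\lfloor n/2\rfloor$ nodes gives $L/3\le\sigma^-$, and $\sigma^+\le L$.

Compare this with a $k$-regular graph on $n\ge2k$ nodes in which every set $S$ of at most $n/2$ nodes has at least $\chi|S|$ outgoing edges. Matoušek's argument [23] shows that a real function $\phi$ with median $y$ satisfies

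$$\sum_i|\phi(i)-y|^r\le\Big(\frac{rk}\chi\Big)^r\frac1k\sum_{(i,j)\text{ adjacent}}|\phi(i)-\phi(j)|^r,$$

where the sum is over ordered pairs. It follows from the $\ell_1$ Cheeger inequality for $\operatorname{sign}(\phi-y)|\phi-y|^r$ and Hölder's inequality. Integrating over $\Omega$ gives $\sigma^+\le Lrk/\chi$. Also, $\sigma^+\le LD=O(L\log n)$.

For the reverse bound we use distances to random sets, as in [24], [23]. Put $\ell=\lfloor\min\{r,\log_k(n/2)\}\rfloor$. Include each node in $S$ independently with probability $1/(2k^\ell)$, and let $\phi_S(i)=\min\{\ell,\rho(i,S)\}$.

A ball of radius $\ell-1$ has at most $k^\ell\le n/2$ nodes, so at least half of all ordered pairs satisfy $\rho(i,j)\ge\ell$. For such a pair, $\phi_S(i)=0$ and $\phi_S(j)=\ell$ with probability at least $1/(4k^\ell)$. Their distance in $L_r$ is therefore at least $\ell/(4k)$. The spread is at least $L/2$ times the mean pairwise distance, so $\sigma^-\ge L\ell/(16k)$.

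**Corollary 1:** In $\ell_r$ with $1<r<\infty$, equal Lipschitz constants $L$ and unit link lengths, every limit point of $T\,\Gamma_T$ is

$$\Theta\big(L\max\{r,r'\}\big)\quad\text{on the complete graph},$$

$$\Theta\big(L\max\{r,r'\}\min\{r,\log n\}\big)\quad\text{on the expanders above}.$$

The implied constants depend only on $k$ and $\chi$.

Expanders are thus as fast as the complete graph, up to constants, when $r\le2$, and slower by a factor of order $\log n$ when $r\ge\log n$. Consequently, no formula that multiplies a constant of the network by a constant of the norm can describe the cost of communication, even up to absolute factors.

### C. Unknown or random delays

Fix the network, the output node and the horizon $T$. Let messages be delayed or lost in any way that does not depend on the shared seed. Only finitely many schedules $\mathcal S$ can occur as the past of the output event.

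Run the algorithm of Lemma 2 for all of them in parallel. A node abandons a copy when a message required by that copy is missing. Attach to each message a record of the deliveries in its past. The output node then knows which schedule occurred, and it reports the output of that copy.

**Corollary 2:** For each $0<\eta\le1$, one algorithm, with no prior knowledge of the delays, has expected error at most $R(\Gamma(\mathcal S)+5L\eta)$ on every realized schedule $\mathcal S$. Its messages have $O(d\log(3/\eta))$ bits, with a constant depending on $n$ and $T$.

By Theorem 1, in the high-dimensional limit no algorithm has a better worst-case guarantee on any one schedule, even if it knows that schedule in advance. In this sense, the random delays considered at the end of [2] need cause neither bias nor any loss beyond that of the realized schedule. The constant in the message length counts all possible schedules, however, so the corollary does not provide a practical method.

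## V. SUMMARY AND FUTURE WORK

We have shown that the high-dimensional minimax error of distributed Lipschitz convex optimization is $R\Gamma$ on every schedule. The result holds for $\ell_r$-sums of finite-dimensional norms, with free local computation, shared randomness, and messages of superlinear and subexponential length. For the Euclidean norm, a semidefinite program gives both the value and algorithms that approach it. For other norms, the cost of a network depends on the norm in which it is used.

Several questions remain. Theorem 1 fixes the schedule before the dimension grows, and we have not determined the dimension needed for a given accuracy. Outside the Euclidean case, our algorithm comes from a minimax argument and is not computationally efficient. Our algorithms forward their history, and the exact error with one vector per message is open. We also do not know the exact error under random delays when the objectives must be chosen without knowledge of the realization. Finally, it would be valuable to find the counterpart of (1) for smooth or strongly convex objectives.

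## REFERENCES

[1] J. Duchi, A. Agarwal, and M. Wainwright, "Dual averaging for distributed optimization: Convergence analysis and network scaling," *IEEE Transactions on Automatic Control*, 2012.

[2] K. I. Tsianos and M. G. Rabbat, "Distributed dual averaging for convex optimization under communication delays," in *American Control Conference*, 2012.

[3] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *NIPS*, 2015.

[4] G. Lan, S. Lee, and Y. Zhou, "Communication-efficient algorithms for decentralized and stochastic optimization," *Mathematical Programming*, 2020.

[5] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," in *NeurIPS*, 2018.

[6] M. Even, H. Hendrikx, and L. Massoulié, "Asynchronous speedup in decentralized optimization," arXiv:2106.03585.

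[7] A. Tyurin and P. Richtárik, "On the optimal time complexities in decentralized stochastic asynchronous optimization," in *NeurIPS*, 2024.

[8] J. Zhang and P. Jaillet, "Multi-timescale primal dual hybrid gradient with application to distributed optimization," arXiv:2506.15387.

[9] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," in *NeurIPS*, 2018.

[10] Y. Drori and M. Teboulle, "Performance of first-order methods for smooth convex minimization: A novel approach," *Mathematical Programming*, 2014.

[11] Y. Drori and A. B. Taylor, "Efficient first-order methods for convex minimization: A constructive approach," *Mathematical Programming*, 2020.

[12] S. Colla and J. M. Hendrickx, "Automatic performance estimation for decentralized optimization," *IEEE Transactions on Automatic Control*, 2023.

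[13] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *Journal of Complexity*, 1987.

[14] V. Borkar and P. Varaiya, "Asymptotic agreement in distributed estimation," *IEEE Transactions on Automatic Control*, 1982.

[15] J. N. Tsitsiklis and M. Athans, "Convergence and asymptotic agreement in distributed decision problems," *IEEE Transactions on Automatic Control*, 1984.

[16] S. Aaronson, "The complexity of agreement," in *STOC*, 2005.

[17] S. Bubeck, O. Dekel, T. Koren, and Y. Peres, "Bandit convex optimization: $\sqrt T$ regret in one dimension," in *COLT*, 2015.

[18] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM Journal on Computing*, 1993.

[19] A. A. Razborov, "On the distributional complexity of disjointness," *Theoretical Computer Science*, 1992.

[20] T. Hytönen, J. van Neerven, M. Veraar, and L. Weis, *Analysis in Banach Spaces, Volume I*. Springer, 2016.

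[21] D. L. Burkholder, "Boundary value problems and sharp inequalities for martingale transforms," *Annals of Probability*, 1984.

[22] N. Alon, R. Boppana, and J. Spencer, "An asymptotic isoperimetric inequality," *Geometric and Functional Analysis*, 1998.

[23] J. Matoušek, "On embedding expanders into $\ell_p$ spaces," *Israel Journal of Mathematics*, 1997.

[24] J. Bourgain, "On Lipschitz embedding of finite metric spaces in Hilbert space," *Israel Journal of Mathematics*, 1985.
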